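# Sharpness of density ratio robustness bounds in regression with smooth non-log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract** The bounds of Smith and Rigat on the variation distance between two posteriors hold for every likelihood. We ask whether they can be improved once the sampling model is known, the data remaining arbitrary. The model is linear regression with $k$ coefficients, covariates anywhere in the unit ball, and a known error density $p$ that is smooth, positive and vanishes at infinity. Priors are positive and continuous. If $p$ is not log-concave then, for each pair of priors, the largest distance compatible with open constraints on up to $k-1$ posterior expectations is exactly as large as it is over all likelihoods. For bounded priors, convergence of one posterior to a point then forces the other to merge with it if and only if the second prior is at most a constant multiple of the first. Log-concave errors need no such condition. We also prove that data can make the posterior follow any continuous curve of densities starting at the prior, to any accuracy in total variation, if and only if every derivative of $-\log p$ of positive even order is somewhere negative. This holds whenever $p$ is not log-concave and $\log p(x)=o(|x|^3)$, and the exponent 3 is sharp.

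**Keywords** Density ratio separation · Log-concavity · Merging of posteriors · Prior robustness · Student $t$ regression · Total variation

## 1 Introduction

Let $f_0$ and $g_0$ be positive continuous prior densities on $\Theta=\mathbb R^k$, called the functioning and the genuine prior. Let $f_n,g_n$ be their posterior densities under a common likelihood, with distributions $F_n,G_n$, and put $h=\log(g_0/f_0)$. Localizing the separation of DeRobertis (1978), Smith and Rigat (2012) defined

$$d^L_A=\sup_A h-\inf_A h,\qquad d^R_A=\exp(d^L_A)-1 .$$

They proved that $d_V(f_n,g_n)=\int|f_n-g_n|$ satisfies

$$d_V(f_n,g_n)\le F_n(A)\,d^R_A+2\{1-F_n(A)\}\,d^R_\Theta . \tag{1}$$

The data enter (1) only through one summary of the functioning posterior, and they need not have been generated by the model. The price is the second term, which is infinite even for two normal priors with different means.

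Bounds of this type are easily seen to be nearly sharp if the likelihood may be designed for the purpose. Arguments for the necessity of roughness conditions on the priors use such likelihoods (Smith 2007, building on Gustafson and Wasserman 1995). Likewise, the optimal global inequality $d_V\le 2\tanh(d^L_\Theta/4)$ of Cohen and Fausti (2023) concerns arbitrary pairs of measures. An analyst, however, has one sampling model, and may hope that the unfavorable likelihoods cannot arise in it. Sprungk (2020) and Cvetković and Lie (2025) give bounds for a specified likelihood, but do not determine the worst case over the data of a model. The brittleness results of Owhadi et al. (2015) vary the prior, whereas here both priors are fixed.

We study this question for linear regression with a smooth positive error density vanishing at infinity, and with covariates ranging over the unit ball. Any failure of log-concavity, however slight, has two consequences. First, for $k\ge2$, knowledge of the model does not improve a bound based on one posterior expectation, such as (1). Second, for bounded priors, the tail dominance condition $\sup g_0/f_0<\infty$ of Smith and Rigat is necessary, as well as sufficient, for concentration of $F_n$ to imply merging. Both statements fail for log-concave errors.

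These lower bounds come from a description of the posteriors that a model can produce. We characterize the error densities for which the posterior can be led along any continuous curve of densities. They include all Student $t$ densities and all finite normal mixtures that are not log-concave.

Irregular posteriors have a long history. Dawid (1973) and O'Hagan (1979) study conflict between tails. Berk (1966) shows that a misspecified posterior need not settle, and Freedman (1965) obtains wandering posteriors for generic priors on an infinite-dimensional space. Reeds (1985) and Agrawal et al. (2026) study spurious modes in heavy-tailed models. Carreau et al. (2025) and Naveiro et al. (2026) give algorithms that move a posterior towards a target by altering data. To our knowledge, no criterion has been given for every target to be attainable.

On compact sets, approximations like ours are familiar in the theory of neural networks. We take from Leshno et al. (1993) the device of extracting monomials with small inner weights. Sums with unit outer coefficients are studied by Shklyaev (2023) and surveyed by Borodin and Shklyaev (2023). Approximation on a compact set does not control a posterior, because a remote peak of the likelihood may carry all the mass. The main work below is to bound the likelihood on the whole parameter space and at every intermediate sample size.

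Section 2 defines the order of an error density. Section 3 constructs log-likelihoods with very flat global maxima. Section 4 uses them to identify attainable posteriors, and Sect. 5 derives the lower bounds. Section 6 treats Student $t$ models with restricted covariates, including the location model. Section 7 discusses the scope of the results.

## 2 Regression likelihoods and their order

Throughout, $p=e^{-V}$ is a positive, infinitely differentiable density on $\mathbb R$ that tends to zero at $\pm\infty$. Thus $V$ is bounded below and tends to infinity. An observation is a pair $(y,z)\in\mathbb R\times\mathbb R^k$ with $|z|\le1$, and its likelihood is $p(y-z^{\mathrm T}\theta)$. A data set is any finite sequence of observations. For a density $f$ and a function $\Psi$ bounded below, write $f[\Psi]=fe^{-\Psi}/\int fe^{-\Psi}$. Then

$$f_n=f_0[\ell_n],\qquad \ell_n(\theta)=\sum_{i=1}^n\{V(y_i-z_i^{\mathrm T}\theta)-V(y_i)\}.$$

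For a measurable weight $w\ge1$ let $\|u\|_w=\int w|u|$, and let $\mathcal D_w$ be the set of densities of finite norm. The letters $c,C$ denote positive constants that may change between formulae.

**Definition 1** The *order* $m(p)$ is the least integer $m\ge1$ such that $V^{(2m)}\ge0$ on $\mathbb R$. If there is no such integer, $m(p)=\infty$.

So $p$ is log-concave exactly when $m(p)=1$.

**Lemma 1** *(a) For every integer $j$ with $1\le j\le m(p)$, the function $V^{(2j)}$ takes a positive value. (b) If $V(x)=o(|x|^3)$, then $m(p)$ is $1$ or $\infty$.*

*Proof* By Taylor's formula, for $t>0$ the sum $V(t)+V(-t)$ equals a polynomial of degree at most $2j-2$ plus

$$\frac1{(2j-1)!}\int_{-t}^t(t-|x|)^{2j-1}V^{(2j)}(x)\,dx .$$

If $V^{(2j)}$ has constant sign and is not identically zero, the sum therefore has that sign and modulus at least $ct^{2j-1}$ for large $t$.

Since $V$ is bounded below, $V^{(2j)}\le0$ would force $V^{(2j)}\equiv0$. Then $V$ would be a polynomial of degree $2i$, $1\le i<j$, with positive leading coefficient, giving $m(p)<j$. This proves (a). If $2\le m(p)<\infty$, taking $j=m(p)$ gives $V(t)+V(-t)\ge ct^3$ for large $t$. This proves (b). □

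*Example 1* By Lemma 1(b), every Student $t$ density has infinite order. So does every finite normal mixture that is not log-concave.

*Example 2* Up to an additive constant let $V(x)=(1+x^2)^{3/2}-2x^2$. Then $V''(0)=-1$ and $V^{(4)}(x)=9(1+x^2)^{-5/2}$, so the order is 2. Hence $o(|x|^3)$ cannot be replaced by $O(|x|^3)$ in Lemma 1(b). By Rolle's theorem $V(x)=\prod_{i=1}^m(x-i)^2$ gives order $m$, so every order occurs.

## 3 Three properties of the cone of log-likelihoods

We first work in one variable and allow observations to have real multiplicities. Let $\mathcal C$ be the convex cone of finite sums

$$b+\sum_i c_iV(y_i+z_it),\qquad b,y_i\in\mathbb R,\quad c_i\ge0,\quad |z_i|\le1 .$$

Its members are smooth and bounded below.

**Definition 2** For smooth functions on $\mathbb R$, write $\Phi_n\rightsquigarrow\Phi$ if

(a) $\Phi_n\to\Phi$ locally uniformly, together with all derivatives;

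(b) for every $R$ there is a $T$ such that $\Phi_n(t)\ge R$ whenever $|t|\ge T$ and $n\ge T$.

Call $\Phi$ *approximable* if $\Phi_n\rightsquigarrow\Phi$ for some $\Phi_n\in\mathcal C$.

Approximable functions tend to infinity. They are stable under sums, translation, reflection and addition of a member of $\mathcal C$. They are also stable under the limits $\rightsquigarrow$. Indeed, an approximable $\Phi_n$ can be replaced by a member of $\mathcal C$ that is within $1/n$ of it in $C^n[-n,n]$ and is everywhere at least $\min(\Phi_n,n)-1$.

In this section $m$ is an integer with $1\le m\le m(p)$.

### 3.1 Taylor polynomials

**Lemma 2** *Every polynomial of degree $2m$ with positive leading coefficient is the Taylor polynomial of degree $2m$ at zero of a member of $\mathcal C$.*

*Proof* These Taylor polynomials form a convex cone $\mathcal T$ in a finite-dimensional space. We show by induction on $j$ that its closure contains $\pm t^j$ for $j<2m$, and contains $t^{2m}$. The constants belong to $\mathcal T$.

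Suppose that both signs of all powers below $j$ are available. Remove those powers from the Taylor polynomial of $V(y+zt)$, divide by $|z|^j$, and let $z\to0$ from either side. This places $(\pm1)^jV^{(j)}(y)t^j$ in the closure, for every $y$.

For even $j\le2m$ the derivative $V^{(j)}$ takes a positive value, by Lemma 1(a). For even $j<2m$ it takes a negative value, by Definition 1. For odd $j<2m$ it is not identically zero, since $V^{(j+1)}$ is not. This completes the induction. The lemma follows because a convex set in finite dimension contains the interior of its closure. □

In particular $\mathcal C$ contains functions with the following expansions at zero:

$$J(t)=t^{2m}+O(t^{2m+1}),\qquad J_j^\pm(t)=\pm t^j+O(t^{2m})\quad(1\le j<2m). \tag{2}$$

### 3.2 Rescaling

**Definition 3** A *well of degree $2m$* is a function $U\in\mathcal C$ such that $U(t)=t^{2m}+O(t^{2m+1})$ at zero and $U(t)\ge c\min(1,t^{2m})$ on $\mathbb R$.

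Given such a well, a polynomial $Q=\sum_{j=0}^{2m}b_jt^j$ with $b_{2m}>0$, and $0<\tau\le1$, define $Q_\tau\in\mathcal C$ by

$$Q_\tau(t)=b_0+b_{2m}\tau^{-2m}U(\tau t)+\sum_{j=1}^{2m-1}|b_j|\,\tau^{-j}J_j^{\pm}(\tau t), \tag{3}$$

where the sign in the $j$th term is that of $b_j$.

**Lemma 3** *As $\tau\to0$, $Q_\tau\to Q$ locally uniformly with all derivatives. Moreover $Q_\tau(t)\ge c\min(|t|,1/\tau)^{2m}-C$, with constants independent of $\tau$. In particular $Q$ is approximable.*

*Proof* Each of $U(t)/t^{2m}$ and $\pm J_j^\pm(t)/t^j$ extends to a smooth function equal to 1 at zero, which gives the convergence. Since $J_j^\pm$ is bounded below, $J_j^\pm(t)\ge-C\min(1,|t|^j)$. With $r=\min(|t|,1/\tau)$ we obtain $Q_\tau(t)\ge cr^{2m}-C\sum_{j<2m}r^j$, and the lower bound follows. □

### 3.3 Flat global minima

Lemma 2 provides flat local minima. The next lemma makes them global, with no restriction on the growth of $V$. The idea is to average over the length of the covariate, so that a high derivative attains a negative global minimum.

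**Lemma 4** *A well of degree $2m$ exists.*

*Proof* We first show that it suffices to find an approximable $\Phi$ with

$$\Phi\ge0,\qquad \Phi(t)>0\ \text{ for }t>0,\qquad \Phi(t)=O(t^{2m})\ \text{ at zero}. \tag{4}$$

The function $J$ in (2) is nonnegative near zero and bounded below. So for small $\varepsilon>0$ the approximable function $\Phi^*(t)=\Phi(t)+\Phi(-t)+\varepsilon J(t)$ is positive away from zero. Its expansion at zero begins with a positive multiple of $t^{2m}$.

Take $\Phi_n\in\mathcal C$ with $\Phi_n\rightsquigarrow\Phi^*$. The Taylor coefficients of $\Phi_n$ of degree below $2m$ tend to zero. Cancel them exactly by adding a constant and nonnegative multiples of the $J_j^\pm$. These multiples tend to zero and the $J_j^\pm$ are bounded below, so the convergence $\rightsquigarrow$ is preserved. For large $n$ the corrected function has positive $2m$th derivative on a fixed interval around zero, and exceeds a positive constant outside that interval. A multiple of it is a well.

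We now obtain (4) by induction on $m$. For $m=1$ take $\Phi(t)=V(y_0+t)-V(y_0)$, where $y_0$ is the largest minimizer of $V$.

Let $m\ge2$ and put $j=2m-2$. By the induction hypothesis and Lemma 3, every polynomial of degree $j$ with positive leading coefficient is approximable. Since $m-1<m(p)$, there is a $y$ with $V^{(j)}(y)<0$. Write

$$V(y+t)=T(t)+t^jq(t),$$

where $T$ is the Taylor polynomial of degree $j-1$. Then $q$ is smooth and $q(0)<0$. Because $V$ is bounded below and $j$ is even, $\liminf_{|t|\to\infty}q(t)\ge0$. Hence $q$ attains a negative minimum. Let $t_0$ be its largest minimizer, and define

$$H(t)=\frac1{(j-1)!}\int_0^1(1-z)^{j-1}\,t^jq(zt)\,dz .$$

For $z>0$ we have $t^jq(zt)=z^{-j}\{V(y+zt)-T(zt)\}$. Differentiating $j$ times and using Taylor's formula gives

$$H^{(j)}(t)=\frac1{(j-1)!}\int_0^1(1-z)^{j-1}V^{(j)}(y+zt)\,dz=q(t).$$

Let $P$ be the Taylor polynomial of $H$ of degree $j$ at $t_0$, and put $\Phi(t)=(H-P)(t_0+t)$. The derivatives of $\Phi$ up to order $j$ vanish at zero. Its $j$th derivative $q(t_0+t)-q(t_0)$ is nonnegative, positive for $t>0$, and $O(t^2)$ at zero. Since $j$ is even, (4) follows.

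It remains to show that $H-P$ is approximable. The leading coefficient of $-P$ is $3\gamma$, where $\gamma=-q(t_0)/(3\,j!)>0$. Let $H_n$ be the Riemann sum for $H$ with nodes $z=1/n,\dots,1$. It is a member of $\mathcal C$ plus a polynomial of degree below $j$. Thus $H_n-P$ is a member of $\mathcal C$ plus an approximable polynomial, and so is approximable. Also $H_n\to H$ locally uniformly with all derivatives, because the integrand is smooth on $[0,1]\times\mathbb R$.

Choose $X$ such that $q\ge-\gamma/2$ outside $[-X,X]$. At most $nX/|t|$ nodes satisfy $|zt|\le X$, so

$$H_n(t)/t^j\ge-\gamma/2-|q(t_0)|X/|t| .$$

Therefore $H_n(t)-P(t)\ge\gamma t^j$ for large $|t|$, uniformly in $n$. We conclude that $H_n-P\rightsquigarrow H-P$. □

## 4 Attainable posterior densities

We now return to $k$ variables and actual data sets.

**Theorem 1** *Let $Q(\theta)=\sum_iQ_i(v_i^{\mathrm T}\theta)$ be a finite sum in which each $Q_i$ is a polynomial, bounded below and of degree at most $2m(p)$. Let $f\in\mathcal D_w$ and $\varepsilon>0$. There are a data set of some length $N\ge1$ and numbers $0\le s_1\le\dots\le s_N=1$ such that*

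$$\|f[\ell_n]-f[s_nQ]\|_w<\varepsilon,\qquad n=1,\dots,N .$$

*Proof* If $Q$ is constant, use one observation with $z=0$. Otherwise we may assume that $|v_i|=1$, that $Q_i(0)=0$ and that no $Q_i$ is constant. By Lemma 4 we can replace each $Q_i$ by its approximation (3). By Lemma 3 the resulting sum $Q_\tau$ converges locally uniformly to $Q$ and is bounded below uniformly in $\tau$. It vanishes at zero, so it has the form

$$Q_\tau=\sum_{l=1}^Mc_l(\tau)\lambda_{l,\tau},\qquad \lambda_{l,\tau}(\theta)=V(y_l-\tau z_l^{\mathrm T}\theta)-V(y_l),$$

with $c_l(\tau)>0$ and $|z_l|\le1$. Here $M$, $y_l$ and $z_l$ do not depend on $\tau$.

As $s$ increases from 0 to 1, keep $\lceil sc_l(\tau)\rceil$ copies of the observation $(y_l,\tau z_l)$, adding new copies one at a time. After the $n$th addition there is an $s_n$ such that, for every $l$, the $l$th count lies in $[s_nc_l,s_nc_l+1]$. The $s_n$ may be taken nondecreasing, with last value 1. Hence

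$$\ell_n-s_nQ_\tau=\sum_{l=1}^M\delta_{l,n}\lambda_{l,\tau},\qquad 0\le\delta_{l,n}\le1 .$$

Each $\lambda_{l,\tau}$ tends to zero locally uniformly and is at least $\min V-V(y_l)$. Thus $\max_n|e^{-\ell_n}-e^{-s_nQ}|$ is uniformly bounded and tends to zero pointwise as $\tau\to0$. By dominated convergence its integral against $wf$ tends to zero. The normalizing constants $\int fe^{-sQ}$ are bounded away from zero for $s\in[0,1]$, and the result follows. □

**Corollary 1** *Suppose that $p$ is not log-concave. Let $a_0,\dots,a_k$ be affinely independent, and let $\alpha_0,\dots,\alpha_k>0$ sum to one. Given finitely many $f_0$-integrable functions $\varphi$, each continuous at all the $a_j$, there is a sequence of data sets along which $\int\varphi\,dF_n\to\sum_j\alpha_j\varphi(a_j)$ for each of them.*

*Proof* Let $u_0,\dots,u_k$ be the barycentric coordinates of the $a_j$. Put

$$P=\sum_ju_j^2(1-u_j)^2,\qquad Q_N=NP-\sum_j\beta_ju_j,\qquad e^{\beta_j}=\alpha_j/f_0(a_j).$$

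The function $P$ vanishes exactly at the $a_j$ and is bounded away from zero outside any neighborhood of these points. We have $Q_N\ge(N-1)P-C$ and $\int f_0e^{-Q_N}\ge e^{-o(N)}$. So $f_0[Q_N]/f_0\to0$ uniformly outside any such neighborhood.

The affine maps permuting the $a_j$ preserve $P$ and Lebesgue measure. Hence $e^{-NP}$ has equal integrals over corresponding neighborhoods of the $a_j$, and the limiting masses are proportional to $f_0(a_j)e^{\beta_j}=\alpha_j$. Since $m(p)\ge2$, Theorem 1 applies to $Q_N$ with $w=1+\sum|\varphi|$. □

Call a set $Z\subset\mathbb R^k$ *rich* if no nonzero homogeneous polynomial vanishes identically on it. This is the classical condition for density of ridge functions (Lin and Pinkus 1993). The unit ball is rich.

**Lemma 5** *Let $Z$ be rich and let $f\in\mathcal D_w$ be positive. The densities $f[Q]$, where $Q=\sum_iQ_i(z_i^{\mathrm T}\theta)$ with $z_i\in Z$ and polynomials $Q_i$ bounded below, are dense in $\mathcal D_w$.*

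*Proof* Continuous functions of compact support are dense in $L^1(wf)$. It therefore suffices to approximate $f[\Psi]$ for bounded continuous $\Psi$.

The powers $(z^{\mathrm T}\theta)^j$, $z\in Z$, span the homogeneous polynomials of degree $j$. Otherwise a nonzero linear functional annihilating them would define a nonzero homogeneous polynomial in $z$ vanishing on $Z$. In particular $Z$ contains a basis $z_1,\dots,z_k$. Let $K_R=\{\theta:\max_{i\le k}|z_i^{\mathrm T}\theta|\le R\}$.

Choose a polynomial $P$ within $1/R$ of $\Psi$ on $K_{3R}$. Write $P=\sum_{i=1}^MP_i(z_i^{\mathrm T}\theta)$ with $M\ge k$ and nonzero $z_i\in Z$. Put $r_i=2\max_{K_R}|z_i^{\mathrm T}\theta|$ and

$$Q=P+\sum_{i=1}^M(z_i^{\mathrm T}\theta/r_i)^{2m}.$$

On $K_R$ every ratio $|z_i^{\mathrm T}\theta|/r_i$ is at most $1/2$. Outside $K_{3R}$ the largest of the first $k$ ratios exceeds $3/2$, and $|P|$ is at most a constant times a fixed power of that ratio. So for large $m$ the function $Q$ has the required form, $|Q-\Psi|\le2/R$ on $K_R$, and $Q\ge\inf\Psi-1/R$ everywhere. Let $R\to\infty$ and use dominated convergence. □

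**Theorem 2** *For any positive continuous prior $f_0$ and any $k\ge1$ the following are equivalent.*

*(i) The error density has infinite order.*

*(ii) The posteriors arising from data sets are dense, in variation distance, among all densities on $\mathbb R^k$.*

*(iii) Let $w$ be any weight with $f_0\in\mathcal D_w$, let $(q_t)_{t\ge0}$ be any continuous curve in $\mathcal D_w$ with $q_0=f_0$, and let $\varepsilon(t)>0$ be continuous. There are an infinite data sequence and times $0=t_0<t_1<\cdots\to\infty$ such that*

$$\|f_n-q_t\|_w\le\varepsilon(t)\quad\text{whenever } t_n\le t\le t_{n+1}.$$

*Proof* Assume (i). By uniform continuity on bounded intervals there are $0=r_0<r_1<\cdots\to\infty$ and $\delta_j\in(0,1/8]$ such that, for $t\in[r_j,r_{j+1}]$,

$$\|q_t-q_{r_j}\|_w\le\delta_j,\qquad 18\,\delta_j\|q_{r_j}\|_w\le\varepsilon(t).$$

Suppose that the current posterior $f$ is within $\delta_j$ of $q=q_{r_j}$, as it is for $j=0$. Put $\delta'=\min(\delta_j,\delta_{j+1})/2$. By Lemma 5 choose $Q$ with $f[Q]$ within $\delta'$ of $q_{r_{j+1}}$. Both $f$ and $f[Q]$ are then within $2\delta_j$ of $q$.

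For $0\le s\le1$ the function $u=f^{1-s}f[Q]^s$ lies pointwise between $f$ and $f[Q]$. So $\|u-q\|_w\le4\delta_j$ and $|\int u-1|\le4\delta_j\le1/2$. Normalizing $u$ gives $\|f[sQ]-q\|_w\le16\delta_j\|q\|_w$.

Append the data set given by Theorem 1 with tolerance $\delta'$. Every posterior in this block is within $\varepsilon(t)$ of $q_t$ for all $t\in[r_j,r_{j+1}]$. The last one is within $\delta_{j+1}$ of $q_{r_{j+1}}$, so the construction can continue. Spacing the times of the block evenly over $[r_j,r_{j+1}]$ proves (iii).

Statement (iii), applied to a line segment with $w=1$, gives (ii).

Finally suppose that $m=m(p)<\infty$. With $e_1$ the first coordinate vector, let

$$Du(\theta)=\sum_{i=0}^{2m}(-1)^i\binom{2m}{i}u(\theta+ie_1).$$

For smooth $u$ this is an average of $\partial_1^{2m}u$, so $D\ell_n\ge0$ for every data set. Let $\Psi(\theta)=\cos\pi\theta_1$. If posteriors converged to $f_0[\Psi]$ in variation, then along a subsequence $\ell_n$ plus suitable constants would converge to $\Psi$ almost everywhere. This would give $D\Psi\ge0$ almost everywhere, whereas $D\Psi=4^m\Psi$. So (ii) fails. □

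By Lemma 1(b), if $\log p(x)=o(|x|^3)$ then either every likelihood is log-concave or the posterior can approach any density. Example 2 shows that this alternative fails at the exponent 3.

## 5 Variation distance and the sharpness of local bounds

For a probability measure $F$ under which $e^h$ is integrable, put

$$\Delta(F)=\int\Big|\frac{e^h}{\int e^h\,dF}-1\Big|\,dF .$$

Since $g_n\propto e^hf_n$, we have $d_V(f_n,g_n)=\Delta(F_n)$ for every likelihood. This is a form of the isoseparation property of Smith and Rigat (2012).

Let $\varphi:\mathbb R^k\to\mathbb R^r$ be $f_0$-integrable and continuous almost everywhere, and let $O\subset\mathbb R^r$ be open. Let $S_p$ be the supremum of $d_V(f_n,g_n)$ over the data sets of the regression model for which $\int\varphi\,dF_n\in O$. This is the best bound available from the priors, the model and the stated information on the functioning posterior. Examples of such information are $F_n(A)>1-\eta$ for a ball $A$, or a strict upper bound on a second moment.

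Let $S_*$ be the same supremum over all nonnegative measurable likelihoods for which both posteriors and the expectation of $\varphi$ exist. Clearly $S_p\le S_*$.

**Theorem 3** *Suppose that $p$ has infinite order, or that $p$ is not log-concave and $r\le k-1$. Then $S_p=S_*$ for every pair of positive continuous priors.*

*Proof* Let $F$ be a functioning posterior admitted in the definition of $S_*$. Its density lies in $\mathcal D_w$ for $w=1+e^h+|\varphi|$. Both $\Delta$ and the expectation of $\varphi$ are continuous on $\mathcal D_w$. For infinite order the claim therefore follows from Theorem 2(iii).

In the second case put $K=\int e^h\,dF$ and $u=|e^h/K-1|$. We use the theorem of Richter (1957): the expectations of finitely many integrable functions under a probability measure are reproduced by a finitely supported probability measure on the same space. Apply it to $e^h$, $\varphi$ and $u$ on the set of continuity points of $\varphi$.

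The probability measures on the resulting finite set that have the same expectations of $e^h$ and $\varphi$ as $F$ form a polytope defined by $r+2$ equations. The expectation of $u$ is maximized at a vertex $F'$. This vertex has at most $r+2\le k+1$ atoms and satisfies $\Delta(F')\ge\Delta(F)$.

The continuity points of $\varphi$ are dense. Move the atoms slightly among them, and add atoms of small mass if necessary. This gives a measure $F''$ on $k+1$ affinely independent points, with $\int\varphi\,dF''\in O$ and $\Delta(F'')$ as close to $\Delta(F')$ as desired. Put $K''=\int e^h\,dF''$ and $u''=|e^h/K''-1|$, and apply Corollary 1 to $\varphi$, $e^h$ and $u''$. The constraint eventually holds, and

$$\Big|\Delta(F_n)-\int u''\,dF_n\Big|\le\Big|1-\frac1{K''}\int e^h\,dF_n\Big|\to0 .$$

Hence $\Delta(F_n)\to\Delta(F'')$. □

*Example 3* Let $p$ be any of our error densities that is not log-concave, let $k\ge1$, and let $A$ be an open ball. By Corollary 1, data sets can approximate the law with mass $1-\eta$ at $a$ and $\eta$ at $b$. If $X=e^{h(b)-h(a)}-1\ge0$, this law has

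$$\Delta=\frac{2\eta(1-\eta)X}{1+\eta X}. \tag{5}$$

The maximum over $\eta$ is $2\tanh[\{h(b)-h(a)\}/4]$. Taking $a,b\in A$ gives data sets with $F_n(A)$ arbitrarily near 1 and $d_V(f_n,g_n)$ arbitrarily near $2\tanh(d_A^L/4)$. This is asymptotic to $d^R_A/2$ for small separations. In that range the first term of (1) can at best be halved.

Next let $h$ equal its minimum throughout $A$ and attain its maximum at a point $b$ outside the closure of $A$. Take $a\in A$. The right side of (1) then tends to $2\eta X$, and the ratio of (5) to this value tends to 1 as $\eta\to0$. So the second term cannot be improved even by a constant factor.

We turn to a single infinite data sequence. Say that the priors *merge at $\theta_0$* if $d_V(f_n,g_n)\to0$ along every data sequence for which $F_n$ converges weakly to the point mass $\delta_{\theta_0}$.

**Theorem 4** *Let $f_0$ and $g_0$ be positive, continuous and bounded, and let $\theta_0\in\mathbb R^k$.*

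*(a) If $p$ is log-concave, the priors merge at $\theta_0$.*

*(b) If $p$ is not log-concave, they merge at $\theta_0$ if and only if $\sup g_0/f_0<\infty$. When this supremum is infinite, some data sequence has $F_n\to\delta_{\theta_0}$ and $\limsup d_V(f_n,g_n)=2$.*

*(c) If $p$ has infinite order and $\sup g_0/f_0=\infty$, some data sequence has $F_n\to\delta_{\theta_0}$ and $G_n(K)\to0$ for every compact $K$. In particular $d_V(f_n,g_n)\to2$.*

*Proof* Translating $\theta$ only shifts the responses, so take $\theta_0=0$. Write $B_\rho$ for the ball of radius $\rho$ about zero.

(a) Let $\mu_n$ be the measure, possibly infinite, with the log-concave density $e^{-\ell_n}$. Since $f_0$ is bounded above and away from zero on balls, $F_n\to\delta_0$ implies $\mu_n(B_\delta)/\mu_n(B_\rho)\to1$ for all $0<\delta<\rho$.

We claim that $\mu_n(B_\rho)/\mu_n(\mathbb R^k)\to1$. Otherwise there are $\varepsilon\in(0,1)$ and, along a subsequence, radii $R_n$ with $\mu_n(B_{R_n})=(1+\varepsilon)\mu_n(B_\rho)$. Let $\bar\mu_n$ be the normalized restriction of $\mu_n$ to $B_{R_n}$. For each $\delta$ we eventually have $\bar\mu_n(B_\delta)\ge1/2$. Each coordinate then has a density whose supremum is at least $1/(4\delta)$.

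Marginals of log-concave densities are log-concave (Prékopa 1973). A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5). So each coordinate has standard deviation at most $4\delta$, and lies in $[-\delta,\delta]$ with probability at least $1/2$. As $\delta$ is arbitrary, $\bar\mu_n\to\delta_0$. This contradicts $\bar\mu_n(B_\rho)=1/(1+\varepsilon)$ and proves the claim.

Since $g_0$ is bounded, and bounded away from zero on $B_\rho$, the claim gives $G_n(B_\rho)\to1$. Conditioning both posteriors on $B_\rho$ yields

$$d_V(f_n,g_n)\le d^R_{B_\rho}+2F_n(B_\rho^c)+2G_n(B_\rho^c).$$

Let $n\to\infty$ and then $\rho\to0$.

(b) If $e^h$ is bounded, then $F_n\to\delta_0$ gives $\int|e^h-e^{h(0)}|\,dF_n\to0$, and so $\Delta(F_n)\to0$. The converse is proved in the Appendix.

(c) For $j\ge1$ let $u_j$ be the uniform density on $B_{1/j}$, and let $v_j$ be uniform on a ball where $h\ge2j$. Put $q_0=f_0$ and $q_j=(1-e^{-j})u_j+e^{-j}v_j$, and interpolate linearly. For $t\in[j,j+1]$, $j\ge1$, the density $q_t$ has mass at most $e^{-j}$ outside $B_{1/j}$, while $\int e^hq_t\ge e^j$.

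Apply Theorem 2(iii) with $w=1+e^h$ and $\varepsilon(t)\to0$. Then $F_n\to\delta_0$ and $\int e^h\,dF_n\to\infty$. Hence $G_n(K)\le\max_Ke^h/\int e^h\,dF_n\to0$. □

*Example 4* Let the priors be $N(0,I)$ and $N(\mu,I)$, with $\mu\ne0$ arbitrarily small. Their separation $d^L$ on any ball of radius $\rho$ is only $2|\mu|\rho$. In the last proof $v_j$ can be placed within distance $O(j)$ of the origin, and $|\theta|^2$ can be added to $w$. With Student $t$ errors there is therefore a data sequence along which the functioning posterior mean and covariance tend to zero, while the genuine posterior leaves every compact set.

With normal or logistic errors this cannot happen. The proof of (a) does not require nested data sets. So under the constraint $\int|\theta|^2\,dF_n<\sigma^2$, every log-concave $p$ has $S_p\to0$ as $\sigma\to0$, whereas the densities $q_j$ show that $S_*=2$. Theorem 3 thus fails for every log-concave error density.

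## 6 Application to Student $t$ models with restricted covariates

The constructions above use short covariate vectors. For Student $t$ errors, density of the posteriors holds for any rich set of covariates. This includes the location model, where $k=1$ and $Z=\{1\}$. It also includes models with an intercept whose other covariates range over an open set. The proof perturbs a lattice of observations, in the spirit of the work on sums of shifts surveyed by Borodin and Shklyaev (2023).

**Theorem 5** *Let $p$ be a Student $t$ density, let $Z$ be rich and let $f_0\in\mathcal D_w$. The posteriors from data sets with all covariates in $Z$ are dense in $\mathcal D_w$. Consequently Theorem 3, for every $r$, and Example 3 hold with covariates restricted to $Z$.*

*Proof* By Lemma 5 and dominated convergence, a statement in one variable suffices. Given a continuous $\Psi$ bounded below and $R,\varepsilon>0$, we need a sum $b+\sum_iV(y_i-t)$ that is within $\varepsilon$ of $\Psi$ on $[-R,R]$ and is at least $\min(0,\inf\Psi)-\varepsilon$ everywhere. After multiplying by a cutoff we may assume that $\Psi\in C_0(\mathbb R)$.

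With $\nu$ degrees of freedom, $V'(x)=(\nu+1)x/(\nu+x^2)$. The integrable function $V''$ has Fourier transform $(\nu+1)\pi|\omega|e^{-\sqrt\nu|\omega|}$. So the only finite signed measure $\lambda$ with $V'*\lambda=0$ is zero. By the Hahn–Banach theorem, the functions

$$\Psi(t)=\int V'(y-t)\psi(y)\,dy,\qquad \psi\in C_c^\infty(\mathbb R),$$

are dense in $C_0(\mathbb R)$. We may therefore assume that $\Psi$ has this form.

Take $y_i=\delta i+\delta\psi(\delta i)$ for $|i|\le M$, where $\delta\le1$ and $[-\delta M,\delta M]$ contains the support of $\psi$. Since $V'$ and $V''$ are bounded,

$$\sum_iV(y_i-t)=\Lambda(t)+\Psi(t)+O(\delta),\qquad \Lambda(t)=\sum_{|i|\le M}V(\delta i-t),$$

uniformly in $t$ and $M$. The function $\Lambda$ is even, and $|\Lambda''|\le C/\delta$ because $|V''(x)|\le C/(1+x^2)$. Hence $|\Lambda(t)-\Lambda(0)|\le C\delta$ for $|t|\le\delta$. For $t\ge0$,

$$\Lambda(t+\delta)-\Lambda(t)=V(\delta M+\delta+t)-V(\delta M-t).$$

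This difference is nonnegative and tends to zero locally uniformly as $M\to\infty$. Thus $\Lambda-\Lambda(0)\ge-C\delta$ everywhere, and $\Lambda-\Lambda(0)\le2C\delta$ on $[-R,R]$ for large $M$. Take $b=-\Lambda(0)$, choosing first $\delta$ small and then $M$ large. □

## 7 Discussion

Inequality (1) ignores the sampling model, and this might be expected to make it very conservative. For regression with smooth non-log-concave errors, and for guarantees covering all data, it does not. Its local term can be reduced by at most a factor of two for small separations. Its tail term is sharp, and tail dominance cannot be dispensed with. Student $t$ and contaminated normal errors are usually adopted for protection against outliers. Theorem 4 identifies a cost of leaving the log-concave class: a concentrated posterior no longer certifies that the prior has ceased to matter.

These are worst-case results. The data are constructed and may be very unlikely under the model, so there is no conflict with asymptotic normality under correct specification. We have not determined how many observations a given accuracy requires. We have treated neither an unknown error scale nor nonsmooth error densities. The constructions of infinite data sequences use arbitrarily short covariates, and Theorem 5 removes that feature only for Student $t$ errors and finite data sets. For finite order at least 2, we do not know how far the restriction $r\le k-1$ in Theorem 3 can be relaxed.

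## 8 Appendix

We complete the proof of Theorem 4(b). Let $m(p)\ge2$, $\theta_0=0$ and $\sup h=\infty$. Begin with $k$ observations whose covariates are the coordinate vectors. Since $f_0$ is bounded, every later functioning posterior density tends to zero at infinity.

The remaining data come in stages indexed by $\rho=1/2,1/4,\dots$. A stage starts from a posterior $f$, with distribution $F$, such that

$$F(|\theta|>\rho/3)<\rho. \tag{6}$$

For the first stage this is arranged by Theorem 1, with $Q$ a large multiple of $|\theta|^2$.

Since $h$ is unbounded above outside every compact set, we can choose $a$ with $|a|\ge2$ such that

$$f(a-\theta)\le\tfrac\rho4f(\theta)\ \text{ for }|\theta|\le\rho,\qquad e^{h(a)-h(0)}\ge4/\rho^2. \tag{7}$$

Define $\beta\ge0$ by $e^\beta f(a)=\rho f(0)/4$. With $t=a^{\mathrm T}\theta/|a|$, put

$$P(\theta)=\frac{t^2(|a|-t)^2}{|a|^2}+|\theta|^2-t^2,\qquad Q_N=NP-\frac{\beta t}{|a|}.$$

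The function $Q_N$ is a quartic in $t$ plus squares of the orthogonal coordinates, so Theorem 1 applies to it. Moreover

$$P(a-\theta)=P(\theta),\qquad P(\theta)\ge\tfrac14\min(|\theta|,|\theta-a|)^2,\qquad P(\theta)\le\tfrac94|\theta|^2\ \text{ for }|\theta|\le1 .$$

We claim that for large $N$ every density $f[sQ_N]$, $0\le s\le1$, gives mass less than $3\rho$ to $\{|\theta|>\rho\}$. If not, there are violating values $s_N$ along a subsequence with $s_N\to s$ and $Ns_N\to M\in[0,\infty]$.

Suppose that $M=\infty$. As in Corollary 1, the symmetry of $P$ shows that $f[s_NQ_N]$ converges to a law on $\{0,a\}$. The odds in favor of $a$ are $e^{s\beta}f(a)/f(0)\le\rho/4$, which is a contradiction.

Suppose that $M<\infty$. Then $s=0$. Since $Q_N\ge Q_1$ is bounded below, dominated convergence gives $f[s_NQ_N]\to f[MP]$ in variation. By symmetry and (7), this limit gives mass at most $\rho/4$ to the ball of radius $\rho$ about $a$. Outside that ball and $B_\rho$ we have $P\ge\rho^2/4$, while $P\le\rho^2/4$ on $B_{\rho/3}$. By (6), the mass outside the two balls is therefore at most $\rho/(1-\rho)\le2\rho$. The total is at most $9\rho/4$, again a contradiction. This proves the claim.

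As $N\to\infty$, the density $f[Q_N]$ converges to the law on $\{0,a\}$ with odds $\rho/4$ in favor of $a$. The corresponding genuine posterior converges to a law on the same points, with odds at least $1/\rho$ by (7). So for large $N$ the former gives $B_{\rho/6}$ mass greater than $1-\rho/2$, and the latter gives it mass less than $\rho$.

Fix such an $N$ and apply Theorem 1 with $w=1+e^h$ and a sufficiently small tolerance. Throughout the resulting block of data, $F_n(|\theta|>\rho)<4\rho$. At its end, (6) holds with $\rho/2$ in place of $\rho$, and

$$d_V(f_n,g_n)\ge2\{F_n(B_{\rho/6})-G_n(B_{\rho/6})\}\ge2-3\rho .$$

Concatenating the stages gives $F_n\to\delta_0$ and $\limsup d_V(f_n,g_n)=2$. □
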